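# On the Bregman Form of Strongly NDCG Consistent Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Ravikumar, Tewari and Yang that strongly NDCG consistent ranking surrogates are Bregman divergences composed with an order preserving map. Their argument rests on a theorem of Banerjee, Guo and Wang about smooth losses minimized by the mean. We replace that theorem with two optimality inequalities and a telescoping sum. Our proof needs neither differentiability nor continuity, and it works for any set of labels. When labels range over all of $\mathbb R^m$, as the original argument requires, it yields the published identity at every score vector. When they range only over normalized gain vectors, we show that the published identity needs qualification, and the same proof gives an exact characterization.

## 1 Introduction

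Rankings are often evaluated by Normalized Discounted Cumulative Gain (NDCG) [6], but ranking functions are usually trained on a more tractable surrogate loss. Ravikumar, Tewari and Yang [10] call a surrogate *strongly NDCG consistent* if its expected value is always uniquely minimized at one fixed, invertible, order preserving transform of the mean normalized gain vector. Their main result [10, Theorem 8] concerns surrogates $\Phi(s,u)$ that depend on a score vector $s$ and a normalized gain vector $u$. It states that such a surrogate is strongly NDCG consistent if and only if

$$\Phi(s,u)=D_\psi(u,g(s)), \tag{1}$$

where $D_\psi$ is the Bregman divergence of a strictly convex $\psi$, and $g$ is invertible and order preserving.

The proof in [10] is a change of variables followed by an appeal to Banerjee et al. [2]. The difficulty lies in the cited fact that a loss minimized by the mean must be a Bregman divergence. This fact goes back to Savage [11] and Osband and Reichelstein [9], and its later proofs follow two main routes. The *differential* route assumes smoothness and recovers the loss from its derivatives. It includes [2], Abernethy and Frongillo [1], and proofs by Osband's principle [3]. The *convex analytic* route of Frongillo and Kash [5] removes smoothness. It starts from a general representation of scores by subgradients of a convex function on distributions [4], and must then pass from distributions to their means. Closest to our setting, Nowak-Vila et al. [8, Section 3.2] use [1, 5] to represent continuous surrogates with continuous links on finite label sets. They also observe that the representation can fail at scores that are never optimal.

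We prove directly that the excess loss of a score depends on the label distribution only through its mean. The argument takes place on a single line segment, in every dimension. It adapts the familiar sandwich proof of Myerson's result that an allocation rule determines payments up to a constant [7]; connections between mechanisms and scoring rules are developed in [4]. The function $\psi$ and its subgradients can then be read off from the loss. We do not differentiate or integrate the loss, and we use no separation theorem or earlier characterization of scoring rules. Our contribution is this proof, since Bregman representations without smoothness are already known [5].

Some care is needed with the statement. The theorem of [2] treats losses that vanish on the diagonal and are minimized by the mean of distributions on all of $\mathbb R^m$. In that setting we obtain (1) exactly, without the smoothness assumed in [2]. Normalized gain vectors, however, lie on the unit sphere of a norm, and for such labels the literal "only if" statement is false. One must allow an additive term depending only on $u$, and the identity cannot be asserted at every score. Section 3 proves one theorem that covers both settings. Section 4 translates it to NDCG and shows by example that the qualifications are unavoidable.

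## 2 Preliminaries

A query has $m$ documents, with relevance vector $r\in\mathcal R\subseteq\mathbb R^m$. Fix an increasing gain function $G\ge0$, applied coordinatewise, and an increasing discount function $F>0$. The normalized gain vector is

$$u(r)=\frac{G(r)}{\|G(r)\|_D},\qquad \|v\|_D=\max_{\pi}\sum_{j=1}^m\frac{|v_j|}{F(\pi(j))},$$

where $\pi$ ranges over permutations. Vectors with $G(r)=0$ are excluded, as NDCG is undefined for them. We consider real-valued surrogates $\phi(s,r)=\Phi(s,u(r))$ with $s\in\mathbb R^m$, and distributions under which expected losses are finite.

A map $h:\mathbb R^m\to\mathbb R^m$ is *order preserving* if $x_i>x_j$ implies $h(x)_i>h(x)_j$. We take *invertible order preserving* to mean that $h$ is a bijection and both $h$ and $h^{-1}$ preserve order. Section 4.1 treats the weaker reading, in which only $h$ must do so.

**Definition 1** ([10]). *The surrogate $\phi$ is strongly NDCG consistent if some invertible order preserving $h$ has the following property: for every distribution $\eta$ on $\mathcal R$, the function $s\mapsto\mathbb E_\eta[\phi(s,r)]$ has the unique minimizer $h(\mathbb E_\eta[u(r)])$.*

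It costs nothing to work with a general label set. Let $U\subseteq\mathbb R^m$ be nonempty, let $K$ be its convex hull, and let $K^\circ$ be the relative interior of $K$. Recall that $K^\circ$ is nonempty and dense in $K$. Given $\Phi:\mathbb R^m\times U\to\mathbb R$, let $\mathcal P$ be a convex family of distributions on $U$, containing the point masses $\delta_u$, for which

$$\bar p=\mathbb E_{u\sim p}[u],\qquad \bar\Phi(s;p)=\mathbb E_{u\sim p}[\Phi(s,u)]$$

are finite. The set of means $\bar p$ is exactly $K$.

**Definition 2.** *An injective map $h:K\to\mathbb R^m$ is a link for $\Phi$ if, for every $p\in\mathcal P$, the unique minimizer of $\bar\Phi(\cdot\,;p)$ is $h(\bar p)$.*

Finally, let $\psi$ be strictly convex and let $\xi(x)$ be a chosen subgradient of $\psi$ at $x$. The *Bregman divergence* is

$$D_\psi(z,x)=\psi(z)-\psi(x)-\langle\xi(x),z-x\rangle .$$

It is nonnegative and vanishes exactly when $z=x$. For differentiable $\psi$ one takes $\xi=\nabla\psi$.

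## 3 Losses Minimized by the Mean

When $\Phi$ has link $h$, write $L(x,p)=\bar\Phi(h(x);p)$ for $x\in K$. This function respects mixtures in $p$, and it is uniquely minimized in $x$ at $\bar p$.

### 3.1 Excess Loss Depends Only on the Mean

The idea is to mix two distributions that share a mean with the same third distribution. The two mixtures then share a minimizer at every mixing weight.

**Lemma 1.** *Suppose $\Phi$ has a link. If $p,q\in\mathcal P$ have the same mean $z$, then for every $x\in K^\circ$,*

$$L(x,p)-L(z,p)=L(x,q)-L(z,q). \tag{2}$$

*Proof.* Since $x\in K^\circ$, the point $w=x+(x-z)/T$ lies in $K$ for some $T>0$. Choose $\rho\in\mathcal P$ with mean $w$, and for $t\ge 0$ set

$$x_t=\frac{z+tw}{1+t},\qquad a(t)=L(x_t,\rho),\qquad f(t)=L(x_t,p)-L(x_t,q).$$

Then $x_0=z$ and $x_T=x$, so we must show that $f(T)=f(0)$.

The mixture $(p+t\rho)/(1+t)$ has mean $x_t$. Hence $x_t$ minimizes $L(\cdot,p)+tL(\cdot,\rho)$. For $t<t'$, comparing $x_t$ with $x_{t'}$ first at weight $t$ and then at weight $t'$ gives

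$$t\,[a(t)-a(t')]\;\le\;L(x_{t'},p)-L(x_t,p)\;\le\;t'\,[a(t)-a(t')].$$

The same bounds hold with $q$ in place of $p$. Therefore

$$|f(t')-f(t)|\le(t'-t)\,[a(t)-a(t')].$$

Sum this over the partition of $[0,T]$ into $n$ equal intervals. The right side telescopes, so

$$|f(T)-f(0)|\le\frac Tn\,[a(0)-a(T)].$$

Now let $n\to\infty$. ∎

### 3.2 The Bregman Form

We take $\psi$ to be the excess loss of one fixed score. This formula appears in [8] as a consequence of the Bregman representation. Lemma 1 lets us use it as a definition.

**Theorem 2.** *Let $h:K\to\mathbb R^m$ be injective, with inverse $g$ on $h(K)$. Then $h$ is a link for $\Phi$ if and only if there are a function $c:U\to\mathbb R$ and a strictly convex $\psi:K\to\mathbb R$, with a choice of subgradients on $K^\circ$, such that:*

*(i) for all $s\in h(K^\circ)$ and $u\in U$,*

$$\Phi(s,u)=c(u)+D_\psi(u,g(s)); \tag{3}$$

*(ii) for all remaining $s$, if there are any, and all $p\in\mathcal P$,*

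$$\bar\Phi(s;p)\ge B(p):=\mathbb E_p[c(u)+\psi(u)]-\psi(\bar p),$$

*with equality exactly when $s=h(\bar p)$.*

*One may take $c(u)=\min_s\Phi(s,u)$.*

*Proof.* Suppose (i) and (ii) hold. By (3), $c+\psi$ is integrable, and averaging (3) gives

$$\bar\Phi(s;p)=B(p)+D_\psi(\bar p,g(s)). \tag{4}$$

So the assertion in (ii) also holds for $s\in h(K^\circ)$. It thus holds for every $s$, and $h$ is a link.

Conversely, suppose $h$ is a link. By Lemma 1, for $z\in K$ and $x\in K^\circ$ we may define

$$\Delta(z,x)=L(x,p)-L(z,p)\ge0,$$

using any $p\in\mathcal P$ with mean $z$. Fix $b\in K^\circ$ and put $\psi(z)=\Delta(z,b)$. Then

$$\psi(z)-\Delta(z,x)=L(b,p)-L(x,p). \tag{5}$$

The right side respects mixtures in $p$, so the left side is an affine function of $z\in K$. Its value at $z=x$ is $\psi(x)$, so it equals $\psi(x)+\langle\xi(x),z-x\rangle$ for some vector $\xi(x)$. That is,

$$\Delta(z,x)=\psi(z)-\psi(x)-\langle\xi(x),z-x\rangle .$$

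Since $\Delta\ge0$, the vector $\xi(x)$ is a subgradient, and $\Delta=D_\psi$. Taking $p=\delta_u$ gives (3), with $c(u)=\Phi(h(u),u)=\min_s\Phi(s,u)$.

For strict convexity, let $p_0,p_1$ have distinct means $z_0,z_1$, and let $z=(1-\lambda)z_0+\lambda z_1$ with $0<\lambda<1$. Uniqueness of minimizers gives $L(z,p_i)>L(z_i,p_i)$. Computing $\psi(z)$ from the mixture $(1-\lambda)p_0+\lambda p_1$, we get

$$\begin{aligned}\psi(z)&=(1-\lambda)[L(b,p_0)-L(z,p_0)]+\lambda[L(b,p_1)-L(z,p_1)]\\&<(1-\lambda)\psi(z_0)+\lambda\psi(z_1).\end{aligned}$$

Finally, $c(u)+\psi(u)=\Phi(h(b),u)$, so $B(p)=L(b,p)-\psi(\bar p)=L(\bar p,p)$. This is the minimum expected loss, which gives (ii). ∎

### 3.3 Continuous Losses

If the loss is continuous, as is assumed in [2, 8], the identity reaches the boundary of $K$ and the subgradients are gradients.

**Proposition 3.** *Suppose $h$ is a link for $\Phi$ and $x\mapsto\Phi(h(x),u)$ is continuous on $K$ for each $u$. Then (3) holds for all $s\in h(K)$, and $\psi$ is continuously differentiable relative to $K$, with gradient $\xi$.*

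*Proof.* Use finitely supported distributions, which realize every mean. For these, (2) extends by continuity to all $x\in K$. The argument following (5) then gives $\xi(x)$ and (3) for all $x\in K$. Choose $\xi(x)$ parallel to the affine hull of $K$. For each $z$, the right side of (5) is continuous in $x$, so the slope $\xi(x)$ is continuous. Hence, as $z\to x$ in $K$,

$$0\le D_\psi(z,x)\le D_\psi(z,x)+D_\psi(x,z)=\langle\xi(z)-\xi(x),z-x\rangle=o(\|z-x\|).\qquad∎$$

## 4 Strongly NDCG Consistent Surrogates

Take $U=\{u(r):r\in\mathcal R\}$, and let $\mathcal P$ consist of the laws of $u(r)$ under distributions on $\mathcal R$. Definition 1 says that $\Phi$ has a link which is the restriction of an invertible order preserving map. Thus **$\phi$ is strongly NDCG consistent if and only if conditions (i) and (ii) of Theorem 2 hold for some invertible order preserving $g$, with $h=g^{-1}$.** The next result puts this in the form of [10, Theorem 8].

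**Corollary 4.**

*(a) If (1) holds with $\psi$ strictly convex on $\mathbb R^m$ and $g$ invertible order preserving, then $\phi$ is strongly NDCG consistent.*

*(b) If $\phi$ is strongly NDCG consistent, then there are a strictly convex $\psi$ on $K$ and an invertible order preserving $g$ such that*

$$\Phi(s,u)-\min_{s'}\Phi(s',u)=D_\psi(u,g(s))$$

*for all $u\in U$ and all $s$ with $g(s)\in K^\circ$. Under the continuity hypothesis of Proposition 3, this holds at every $s$ that is optimal for some distribution.*

*(c) Suppose instead, as in [2], that $U=\mathbb R^m$ and $\min_s\Phi(s,u)=0$ for all $u$. Then $\Phi$ has an invertible order preserving link if and only if (1) holds for all $s,u\in\mathbb R^m$, for some strictly convex $\psi:\mathbb R^m\to\mathbb R$ and some invertible order preserving $g$.*

*Proof.* For (a), averaging (1) gives (4) at every $s$, so the unique minimizer is $g^{-1}(\bar p)$. The same argument proves the "if" part of (c). Part (b) follows from Theorem 2 and Proposition 3 with $g=h^{-1}$. For the "only if" part of (c), apply Theorem 2 with $K^\circ=h(K^\circ)=\mathbb R^m$ and $c=0$. ∎

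### 4.1 Are the Qualifications Needed?

The following examples show that the differences between part (b) and the literal identity (1) are forced. Let $m=2$, with relevance levels $\{0,1,2\}$, $G(r)=2^r-1$ and $F(t)=\log_2(1+t)$. Write $e=(1,0)\in U$.

**Proposition 5.** *Each of the following surrogates is strongly NDCG consistent, with the identity as link.*

1. *$\Phi_1(s,u)=\|s-u\|_2^2-1$. It is not of the form (1).*
2. *$\Phi_2(s,u)=\|s-u\|_2^2+\operatorname{dist}(s,K)^2\,\|u\|_2^2$. It is convex in $s$ and vanishes at $s=u$, but has no representation (3) valid for all $s\in\mathbb R^m$.*
3. *$\Phi_3(s,u)=\|s-u\|_2^2+\mathbf 1[s=e]\,\|u-e\|_2^2$. It has no representation (3) valid for all $s\in K$.*

*Moreover, there is an order preserving bijection $g$ such that $\|u-g(s)\|_2^2$ has no order preserving link.*

The verification is in the supplementary material. The last assertion explains our convention on inverses. If Definition 1 asks only that the bijection $h$ preserve order, then the order condition in Corollary 4 belongs on $g^{-1}$ rather than on $g$. With that change the proofs apply verbatim, since Section 3 never uses order.

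For continuous maps the two readings agree. Indeed, perturbing a tie $x_i=x_j$ in both directions shows that a continuous order preserving $h$ has $h(x)_i=h(x)_j$. So $h(x)_i>h(x)_j$ forces $x_i>x_j$.

## References

[1] J. D. Abernethy and R. M. Frongillo. A characterization of scoring rules for linear properties. In *Conference on Learning Theory*, PMLR 23:27.1–27.13, 2012.

[2] A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51(7):2664–2669, 2005.

[3] T. Fissler and J. F. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44(4):1680–1707, 2016.

[4] R. M. Frongillo and I. A. Kash. General truthfulness characterizations via convex analysis. arXiv:1211.3043.

[5] R. M. Frongillo and I. A. Kash. Vector-valued property elicitation. In *Conference on Learning Theory*, PMLR 40:710–727, 2015.

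[6] K. Järvelin and J. Kekäläinen. IR evaluation methods for retrieving highly relevant documents. In *SIGIR*, pages 41–48, 2000.

[7] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1):58–73, 1981.

[8] A. Nowak-Vila, F. Bach, and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

[9] K. Osband and S. Reichelstein. Information-eliciting compensation schemes. *Journal of Public Economics*, 27(1):107–115, 1985.

[10] P. Ravikumar, A. Tewari, and E. Yang. On NDCG consistency of listwise ranking methods. In *AISTATS*, JMLR W&CP 15, 2011.

[11] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

## Supplementary Material

### Proof of Proposition 5

With $d=1/\log_2 3$, the label set is

$$U=\left\{(1,0),\ \frac{(3,1)}{3+d},\ \frac{(1,1)}{1+d},\ \frac{(1,3)}{3+d},\ (0,1)\right\}.$$

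The first three points are distinct and lie on the line $u_1+du_2=1$. Hence $\|u\|_2^2$ does not agree on $U$ with any affine function. Also, $e$ is the only maximizer of $u_1$ on $U$, so $\delta_e$ is the only distribution with mean $e$.

Expected squared loss is uniquely minimized at $s=\bar p$, and subtracting a constant does not change this. The extra terms in $\Phi_2$ and $\Phi_3$ are nonnegative and have expectation zero at $s=\bar p$. So all three surrogates have the identity as link.

The loss $\Phi_1$ takes negative values, which rules out (1). In any representation (3), whatever $c$, $\psi$ and $g$ may be, the difference $\Phi(s,\cdot)-\Phi(s',\cdot)$ is affine on $U$. Take $s'\in K^\circ$, with $s\notin K$ for $\Phi_2$ and $s=e$ for $\Phi_3$. In both cases the difference is an affine function plus a positive multiple of $\|u\|_2^2$, so no such representation exists.

For the last assertion, put $z_k=(k,0)$ for integers $k\ge1$ and $z_k=(k,k)$ for integers $k\le0$. Let $g$ send each $z_k$ to $z_{k+1}$ and fix every other point. This is an order preserving bijection of $\mathbb R^2$. Under $\delta_e$, the loss $\|u-g(s)\|_2^2$ has the unique minimizer $g^{-1}(e)=(0,0)$. No order preserving map sends $e=(1,0)$ to this point. ∎
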